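# THE COST OF PREDICTION-POWERED TESTING UP TO AN ADDITIVE CONSTANT

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Expert audits can turn inexpensive judgments into a level-$\alpha$ test that is valid however the judgments are produced. For a provider with hidden effort and uncertain accuracy, the smallest such study was known up to $O(\sqrt{\log(1/\alpha)})$ items, and its cost only over a finite menu of contracts. We determine the sample size up to a bounded number of items, and the cost over all audit-and-bonus contracts up to a bounded amount. A prediction-powered test that adjusts its bet after each item attains the expansion. It keeps its power when the win rate and accuracy change adversarially within their ranges. No fixed betting factor attains the expansion. These results follow from a refinement of Stein's lemma with adaptive adversaries under both hypotheses. On a finite alphabet, it gives the optimal error up to a constant factor for a closed convex null of any shape and a convex alternative satisfying a quadratic growth condition.

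## 1 INTRODUCTION

Suppose a laboratory must certify that a new language model beats the one it replaces. It buys pairwise judgments from a review service, sends a random fraction to experts, and pays a bonus when the two agree. The laboratory cannot see how carefully the service works, and knows only ranges for the cost and accuracy of careful work. False positives must stay rare even if the service slants its reports in response to earlier audits. How many judgments should the laboratory order, and on what terms?

Anonymous (2026) introduced this problem and answered it to first order. Write $L=\log(1/\alpha)$. Their Theorem 5.1 shows that a fixed contract requires $L/J+O(\sqrt L)$ items, where $J$ is the divergence from the least accurate review procedure to the closest null. It gives the minimum cost with the same remainder over a finite menu of contracts. The infimum over all contracts is left open.

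We show that the smallest sample size is

$$
\frac LJ+\frac{z_\beta\,\sigma}{J^{3/2}}\sqrt L-\frac{1-\kappa}{2J}\log L+O(1).
$$

Here $z_\beta$ is the normal quantile of the required power and $\sigma^2$ is the variance of one record's log evidence. The number $\kappa$ is the share of this variance lying in directions that null reporting can alter. It is strictly between zero and one under partial auditing. Because sample sizes are integers, no continuous formula can have a vanishing remainder.

The lower bound covers every test. The upper bound holds under a stronger power requirement than before, since the win rate and accuracy may change from item to item. Uniformity in the audit probability then lets us optimize over all contracts with the same bounded remainder. We derive both bounds from a general theorem on testing between convex sets of distributions.

## 2 RELATED WORK

Prediction-powered inference and its e-value version correct predictions with a small number of labels (Angelopoulos et al., 2023; Csillag et al., 2025). The closest work is Anonymous (2026). We take from it the model, the projection factor and its audit-correction form, and the description of feasible payments. That factor is an instance of the reverse information projection (Grünwald et al., 2024; Larsson et al., 2025).

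For two simple hypotheses, Strassen (1962) expanded the optimal log error through the term $\frac12\log n$; Hayashi (2018) treats the constant term. For convex hypotheses with adaptive adversaries, Brandão et al. (2020) identified the error exponent. Other results on composite hypotheses give exponents under general correlations (Lami, 2025), second-order terms for structured families (Tomamichel and Hayashi, 2018), and finite-sample Rényi bounds (Vera-Sigüenza and Esposito, 2026). Under a growth condition on the alternative, we reach a bounded remainder in the model of Brandão et al.

Adapting a bet to the distance from a target is an established idea. It appears in timid/bold feedback coding (Wagner et al., 2020) and in betting with a deadline (Voráček and Orabona, 2025; Taga et al., 2026; Clerico et al., 2026). Martinez-Taboada and Ramdas (2026) track a Gaussian rejection probability to obtain first-order efficiency for a bounded mean. Forré (2026) tilts the likelihood ratio of two simple hypotheses according to the horizon and wealth. Our test follows this idea. Its analysis uses two classical tools, Lindeberg's replacement argument and comparison with solutions of the heat equation. Bolthausen (1982) showed that adaptive increments can produce errors of order $n^{-1/2}\log n$ in the central limit theorem. We compute an effect of this order exactly for the walks that arise in testing.

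## 3 PROBLEM FORMULATION

We use the model of Anonymous (2026).

### 3.1 Reports, Audits, and Payments

Gold labels $Y_i$ are independent Bernoulli variables with unknown mean $\mu\in[a,1-a]$. The null is $\mu\le\mu_0$, and power is required for $\mu\ge\mu_+$, where $a<\mu_0<\mu_+<1-a$. The provider submits a report $S_i\in\{0,1\}$ or a refusal $\perp$. An independent draw $A_i\sim\mathrm{Bernoulli}(\pi)$ then decides whether $Y_i$ is bought at price $g>0$. The record is $O_i=(S_i,A_i,A_iY_i)$. Write $p_{\mu,\eta}$ for its law when the report is the gold label flipped independently with probability $\eta$.

A contract $d=(\pi,b,r)$ pays $b+A_ir\mathbf 1\{S_i=Y_i\}$ for each report, with $0<\pi\le1$, $b\ge0$, $r>0$, and $b+r\le M$. Low effort has cost $c_{\rm L}\ge0$ and error rate $\eta_{\rm L}$. The high-effort technology satisfies

$$
(c_{\rm H},\eta_{\rm H})\in\Theta=[\underline c_{\rm H},\overline c_{\rm H}]\times[\underline\eta_{\rm H},\overline\eta_{\rm H}],\qquad c_{\rm L}<\underline c_{\rm H},\quad 0<\underline\eta_{\rm H}\le\overline\eta_{\rm H}<\eta_{\rm L}<a .
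$$

In equilibrium, the provider chooses the effort maximizing $b+\pi r(1-\eta)-c$, breaking ties toward low effort. It participates if the maximum is nonnegative, and reports its assessment truthfully. Records are then independent with law $p_{\mu,\eta}$.

Call $d$ *admissible* if the provider participates at every technology in $\Theta$. We do not require the same effort throughout $\Theta$. Let $\eta(d)\in\{\overline\eta_{\rm H},\eta_{\rm L}\}$ be the largest induced error rate, and $w(d)$ the supremum of the expected payment per item.

### 3.2 Error Requirements and Cost

A possibly randomized test of $n$ records must meet two requirements.

* **Validity.** Its rejection probability is at most $\alpha$ for every $\mu\in[a,\mu_0]$ and every reporting law. Reports may depend on the current gold label and on earlier records. Given the past, the label remains Bernoulli$(\mu)$ and the audit remains independent.
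* **Power.** Its equilibrium rejection probability is at least $1-\beta$ for every $\mu\in[\mu_+,1-a]$ and every technology in $\Theta$.

Let $n^\star_{\rm unif}(d)$ be the smallest $n$ permitting such a test. The minimum worst expected expenditure is

$$
\overline C^\star=\inf_{d\text{ admissible}}\{g\pi+w(d)\}\,n^\star_{\rm unif}(d).
$$

Throughout, $\beta\in(0,1)$ and the model inputs are fixed. We write $\xi$ for a standard normal variable, $\Phi$ for its distribution function, and $z_\beta=\Phi^{-1}(1-\beta)$.

## 4 TESTING WITH ADAPTIVE FACTORS

### 4.1 Perturbing the Closest Pair

Let $\mathcal P$ and $\mathcal Q$ be closed convex sets of laws on a finite set. A process is *$\mathcal Q$-adaptive* if the conditional law of each record, given the earlier ones, belongs to $\mathcal Q$. Among tests of $n$ records with power at least $1-\beta$ under every $\mathcal P$-adaptive process, let $\alpha_n$ be the smallest worst-case size over $\mathcal Q$-adaptive processes.

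Fix $p\in\mathcal P$ and $q\in\mathcal Q$. Suppose the support $\Omega$ of $p$ carries every law in $\mathcal P$, and $q>0$ on $\Omega$. For functions on $\Omega$, the symbols $\mathbb E$, $\langle\cdot,\cdot\rangle$, and $\|\cdot\|$ refer to $L^2(p)$. Put

$$
e=p/q,\qquad J=\mathbb E\log e,\qquad X=\log e-J,\qquad \sigma=\|X\|,
$$

$$
\mathcal F=\{p'/p-1:p'\in\mathcal P\},\qquad \mathcal H=\{q'/q-1:q'\in\mathcal Q\}.
$$

We assume that, for some constant $B$,

$$
\sigma>0,\qquad \mathbb Eh\le0\quad(h\in\mathcal H),\qquad \langle f,X\rangle\ge\|f\|^2/B\quad(f\in\mathcal F). \tag{1}
$$

The inequalities $\mathbb Eh\le0$ and $\langle f,X\rangle\ge0$ are the optimality conditions for $(p,q)$ to minimize KL divergence. Thus (1) does not restrict the shape of $\mathcal Q$. Quadratic growth holds, for example, when $\mathcal P$ is a single law, a Euclidean ball inside the simplex, or a polytope on which $\mathbb E_{p'}X$ is minimized only at $p$. Enlarge $B$ so that

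$$
\|X\|_\infty\le B,\qquad \sigma\ge1/B,\qquad \|\cdot\|_\infty\le B\|\cdot\|\ \text{ on }\mathcal F\cup\mathcal H. \tag{2}
$$

For a real *tilt* $s$, define the convex quadratic program

$$
\begin{aligned}
\Psi_s(f,h)&=\langle f,X+\tfrac s2X^2\rangle-\mathbb Eh+s\langle X,f-h\rangle+\tfrac12\|f-h\|^2,\\
G(s)&=-\min_{\mathcal F\times\mathcal H}\Psi_s .
\end{aligned} \tag{3}
$$

To second order, $\Psi_s$ is the change in the mean log likelihood ratio plus $s/2$ times the change in its variance. Fix a minimizer $(f_s,h_s)$ and define

$$
u_s=sX+f_s-h_s,\qquad e_s=e\,\frac{1+u_s}{1+\langle h_s,u_s\rangle}, \tag{4}
$$

with $e_s=0$ outside $\Omega$. For small $|s|$, this factor is nonnegative and has expectation at most one under every law in $\mathcal Q$.

### 4.2 Choosing the Factor After Each Record

The test takes more risk when its projected evidence is below target, and less when it is above.

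**Algorithm 1** Testing with adaptive factors

**Require:** $n$, $\alpha$, a small constant $s_0\in(0,1]$, and a margin $C_0$.

1. Start with the product $\mathcal K=1$.
2. For $k=n,n-1,\dots,1$:
   * Set $x_k=\log\mathcal K+kJ-L-C_0$.
   * Let $s=s_k(x_k)$ be the point of $[-s_0k^{-1/3},s_0k^{-1/3}]$ closest to $-x_k/(\sigma^2k)$.
   * Multiply $\mathcal K$ by $e_s(O_{n-k+1})$. If the product is zero, stop without rejecting.
3. Reject if $\mathcal K\ge1/\alpha$.

The following result is proved in Appendix A.

**Theorem 4.1** (Optimal error against adaptive adversaries)**.** *Under (1), as $n\to\infty$,*

$$
\log\frac1{\alpha_n}=nJ-z_\beta\sigma\sqrt n+\frac12\log n-R_n+O(1),\qquad R_n=\sum_{k=1}^n\mathbb E_\xi\, G\!\left(\frac{\xi}{\sigma\sqrt k}\right). \tag{5}
$$

*Algorithm 1 attains this expansion. Its constants $s_0$ and $C_0$, the remainder bound, and the first $n$ at which that bound applies can be chosen to depend only on $B$ and $\beta$.*

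For two simple hypotheses $G=0$, and (5) is Strassen's expansion. The term $R_n$ measures what the two adversaries gain by leaving the closest pair.

## 5 SAMPLE SIZE AND COST UNDER UNCERTAIN TECHNOLOGY

### 5.1 Sample Size Throughout the Range

Fix $\pi$ and $\eta\in(0,\frac12)$, and take $p=p_{\mu_+,\eta}$. Let $q_\nu$ be the record law with win rate $\mu_0$, no refusals, and reporting probabilities $\nu_y=\Pr(S=1\mid Y=y)$. Let $q=q_{\nu^\star}$ minimize $D_{\rm KL}(p\|q_\nu)$. This pair defines $e$, $J$, $X$, and $\sigma$.

Null reporting can move $q$ in the two directions $t_y=(\partial q_\nu/\partial\nu_y)/q$. Let $v$ be the orthogonal projection of $X$ onto their span, and put

$$
\kappa=\frac{\|v\|^2}{\sigma^2},\qquad N_\alpha(\pi,\eta)=\frac LJ+\frac{z_\beta\sigma}{J^{3/2}}\sqrt L-\frac{1-\kappa}{2J}\log L. \tag{6}
$$

Once $\nu^\star$ is known, computing $\kappa$ requires one $2\times2$ linear system.

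**Theorem 5.1** (Sample size up to a constant)**.** *For every admissible contract, as $\alpha\downarrow0$,*

$$
n^\star_{\rm unif}(d)=N_\alpha\big(\pi,\eta(d)\big)+O(1).
$$

*Here $0<\kappa<1$ if $\pi<1$, and $\kappa=0$ if $\pi=1$. Algorithm 1 attains this sample size with the factors*

$$
e_s=e\,\{1+s(X-v)\}. \tag{7}
$$

*Its power remains at least $1-\beta$ if record $i$ has conditional law $p_{\mu_i,\eta_i}$, where $\mu_i\in[\mu_+,1-a]$ and $\eta_i\in[0,\eta(d)]$ depend arbitrarily on earlier records.*

Appendix B gives the proof. It also shows that each factor (7) has the prediction-powered form $1+\lambda\{m_S+A(Y-m_S)/\pi-\mu_0\}$. The tilt changes only the bet $\lambda$ and the predictions $m_0,m_1$.

### 5.2 Cost Over All Contracts

Theorem 5.1 immediately gives the cost of any finite menu up to $O(1)$. To remove the menu, we use the payment limits of Anonymous (2026, Appendix F):

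$$
\overline t=\frac{\overline c_{\rm H}-c_{\rm L}}{\eta_{\rm L}-\overline\eta_{\rm H}},\qquad b_\star=[\overline c_{\rm H}-(1-\overline\eta_{\rm H})\overline t\,]_+ .
$$

High effort can be guaranteed exactly when $M>b_\star+\overline t$. In that case let $\mathcal E=\{{\rm L},{\rm H}\}$ and $\rho=\overline t/(M-b_\star)$. Otherwise let $\mathcal E=\{{\rm L}\}$. Each effort class has the following parameters.

| Class $j$ | Error $\widehat\eta_j$ | Payment $w_j$ | Audit range $I_j$ |
|---|---|---|---|
| L | $\eta_{\rm L}$ | $c_{\rm L}$ | $(0,1]$ |
| H | $\overline\eta_{\rm H}$ | $b_\star+(1-\underline\eta_{\rm H})\overline t$ | $[\rho,1]$ |

**Theorem 5.2** (Cost up to a constant)**.** *Suppose $0<c_{\rm L}<M$. For each $j\in\mathcal E$, the ratio $(g\pi+w_j)/J(\pi,\widehat\eta_j)$ has a unique minimizer $\pi_j\in I_j$. As $\alpha\downarrow0$,*

$$
\overline C^\star=\min_{j\in\mathcal E}\,(g\pi_j+w_j)\,N_\alpha(\pi_j,\widehat\eta_j)+O(1).
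$$

The proof is in Appendix C. Contracts in the infimum may depend on $\alpha$, audit with vanishing probability, or induce different efforts at different technologies. The rates $\pi_j$ do not depend on $\alpha$ or $\beta$, so tuning the audit rate to the error levels saves only a bounded amount.

## 6 COMPARISONS

### 6.1 Fixed Factors

Anonymous (2026) selects one factor before the study and compares its product over all records with $1/\alpha$. No enlargement of that factor menu reaches Theorem 5.1.

**Proposition 6.1** (Loss from a fixed factor)**.** *Fix an admissible contract. Suppose a test applies one nonnegative factor, with null expectation at most one, to all $n$ records and rejects when the final product is at least $1/\alpha$. The factor may depend on $n$ and $\alpha$. Power $1-\beta$ requires*

$$
n\ge n^\star_{\rm unif}(d)+\frac{1-\kappa}{2J}\log L-O(1).
$$

### 6.2 Curved Nulls

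In the audit model, $R_n=\frac\kappa2\log n+O(1)$. For general convex nulls, no single coefficient can replace the sum in (5).

**Proposition 6.2** (An additional unbounded term)**.** *There are a simple alternative and a closed convex null on three outcomes, satisfying (1), for which $R_n=\kappa_0(\frac12\log n-\log\log n)+O(1)$ with $\kappa_0>0$.*

Appendix D proves both propositions.

## 7 DISCUSSION

Three quantities determine the size of an audited study up to a constant: the mean log evidence, its variance, and the share of that variance exposed to null reporting. All three are evaluated at the least accurate procedure. Uncertain or drifting accuracy adds only a bounded number of items beyond what that procedure requires.

False-positive control holds at every sample size, but the expansions are asymptotic. We have not optimized their constants, and we make no numerical claim at $\alpha=0.05$. Alternatives without quadratic growth remain outside our results, as do contracts whose terms depend on earlier records.

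## SUPPLEMENTARY MATERIAL

Appendix A proves the general testing theorem, and Appendix B applies it to audited reports. Appendix C optimizes the contract. Appendix D proves the comparisons. Positive constants $c$ and $C$ may change from line to line.

## A PROOF OF THEOREM 4.1

### A.1 A Normal Approximation With Feedback

Symbols introduced in the proof of the following lemma are local to it.

For $|s|\le s_0$, let $\zeta_s$ be a function on $\Omega$ and let $p_s=p(1+f_s)$ be a law. Starting from a deterministic $x_n$, set

$$
x_{k-1}=x_k+\zeta_{s_k(x_k)}(O_{n-k+1}),
$$

with $s_k$ as in Algorithm 1. Put $D_s=\zeta_s+\frac s2(\zeta_s^2-\sigma^2)$. We use four conditions, involving a constant $B_1\ge B$ and a function $\Gamma:\mathbb R\to\mathbb R$.

* **(W1)** $\|\zeta_s-X\|_\infty+\|f_s\|_\infty\le B_1|s|$.
* **(W2)** $\Gamma(0)=0$, and $|\Gamma(s)-\Gamma(s')|\le B_1(|s|+|s'|)|s-s'|$ for all real $s,s'$.
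* **(W3)** $|\mathbb E_{p_s}D_s-\Gamma(s)|\le B_1|s|^3$.
* **(W4)** $\langle f-f_s,D_s\rangle\ge B_1^{-1}\big[\|f-f_s\|-B_1|s|\big]_+^2-B_1|s|^3$ for all $f\in\mathcal F$.

**Lemma A.1** (Shifted normal approximation)**.** *Assume (W1)–(W3), and put $a_n=\sum_{k\le n}\mathbb E_\xi\Gamma(\xi/(\sigma\sqrt k))$. There are $C_0$ and $C$, depending only on $B_1$ and $s_0$, such that the following hold for all $n$ and $x_n$.*

*(i) If each record has conditional law $p_s$ at the current tilt, then*

$$
\Pr(x_0\ge C_0)\le\Phi\!\left(\frac{x_n+a_n}{\sigma\sqrt n}\right)+\frac C{\sqrt n}.
$$

*(ii) If (W4) also holds, then every $\mathcal P$-adaptive process satisfies*

$$
\Pr(x_0\ge-C_0)\ge\Phi\!\left(\frac{x_n+a_n}{\sigma\sqrt n}\right)-\frac C{\sqrt n}.
$$

*Proof.* We construct an approximate success probability, then add and subtract a function that absorbs its one-step errors. All estimates are uniform in $x$, and $k$ is sufficiently large in terms of $B_1$ and $s_0$. Write

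$$
z=\frac x{\sigma\sqrt k},\quad Z=1+|z|,\quad r=-\frac x{\sigma^2k},\quad \Phi_k(x)=\Phi(z),\quad\varphi_k=\Phi_k',\quad \omega_k=\frac{\operatorname{sech}z}{\sqrt k}.
$$

Thus $\varphi_k$ is the $N(0,\sigma^2k)$ density and $\varphi_k'=r\varphi_k$. Let $\widehat O(y)$ denote a quantity bounded in absolute value by $CZ^my$ for some fixed $m$. For fixed $i$ and $m$,

$$
\begin{gathered}
\varphi_k^{(i)}=\widehat O(k^{-i/2}\varphi_k),\qquad |\omega_k^{(i)}|\le Ck^{-i/2}\omega_k,\qquad \omega_k(x+y)\le \exp(|y|/\sigma)\,\omega_k(x),\\
Z^m\varphi_k\le C\omega_k,\qquad\text{and}\qquad Z^m\varphi_k\le Ck^{-2}\omega_k\ \text{ if }|z|\ge\log k-1 .
\end{gathered} \tag{8}
$$

In particular, a derivative bounded by a multiple of $\omega_k$ gives an expected Taylor remainder of the same order, for increments that are bounded or equal to $\sigma\xi$.

*Step 1: the approximate probability.* Define

$$
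F_k=\Gamma(r)\varphi_k+\tfrac16(\mathbb EX^3)\varphi_k'',\qquad T_k=\sum_{j=1}^{k-1}\varphi_{k-j}*F_j,\qquad U_k=\Phi_k+T_k .
$$

Then $U_{k+1}=\varphi_1*(U_k+F_k)$. The identity $\varphi_{k-j}(x-y)\varphi_j(y)=\varphi_k(x)\varphi_{j(k-j)/k}(y-jx/k)$ gives

$$
T_k=\psi_k(r)\varphi_k+\tfrac{k-1}6(\mathbb EX^3)\varphi_k'',\qquad \psi_k(r)=\sum_{j<k}\mathbb E_\xi\Gamma(r+\tau_j\xi),\qquad \tau_j^2=\frac{1/j-1/k}{\sigma^2}.
$$

By (W2), $|\Gamma'(s)|\le2B_1|s|$ almost everywhere. Gaussian integration by parts therefore bounds the $i$th derivative of the $j$th summand by $C\tau_j^{1-i}(|r|+\tau_j)$ for $i=1,2,3$. We also have

$$
\sum_{j<k}\tau_j\le C\sqrt k,\qquad\sum_{j<k}\tau_j^{-1}\le Ck^{3/2},\qquad\sum_{j<k}\tau_j^{-2}\le Ck^2\log k .
$$

Hence $|\psi_k'|\le CZ\sqrt k$, $|\psi_k''|\le CZk$, and $|\psi_k'''|\le CZk^{3/2}\log k$. By (W2), each summand of $\psi_k(0)$ differs from the corresponding summand of $a_k$ by at most $B_1/(\sigma^2k)$. So $\psi_k(r)=a_k+O(Z^2)$, and $a_k=O(\log k)$. It follows that

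$$
T_k^{(i)}=\widehat O\big(k^{-i/2}(\log k)\,\varphi_k\big)\quad(0\le i\le3),\qquad U_k(x)=\Phi_k(x+a_k)+O(k^{-1/2}). \tag{9}
$$

*Step 2: the one-step error.* Let $s=s_{k+1}(x)$ and $\zeta=\zeta_s$. Then

$$
|s|\le C\min\{k^{-1/3},Zk^{-1/2}\},\qquad s-r=\widehat O(k^{-1}). \tag{10}
$$

Indeed, $|s-r|=|r|/(k+1)$ when the tilt is not clipped. When it is clipped, $Z\ge ck^{1/6}$, and so $|s-r|\le|r|\le CZ^4/k$.

Let $m_i=\mathbb E_{p_s}\zeta^i$. Condition (W1) gives $m_2=\sigma^2+O(|s|)$ and $m_3=\mathbb EX^3+O(|s|)$. Conditions (W2) and (W3), together with (10), then give

$$
m_1=O(s^2),\qquad m_1+\tfrac r2(m_2-\sigma^2)=\Gamma(r)+\widehat O(k^{-3/2}).
$$

Compare the increments $\zeta$ and $\sigma\xi$ by Taylor expansion:

$$
\begin{aligned}
\mathbb E_{p_s}\Phi_k(x+\zeta)-(\varphi_1*\Phi_k)(x)&=m_1\varphi_k+\tfrac12(m_2-\sigma^2)\varphi_k'+\tfrac16m_3\varphi_k''+O(k^{-3/2}\omega_k)\\
&=F_k+O(k^{-3/2}\omega_k).
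\end{aligned}
$$

For $T_k$, the same comparison with a third-derivative remainder gives $O(k^{-3/2}(\log k)\omega_k)$, by (9) and (10). For $\varphi_k$ it gives $O(k^{-3/2}\omega_k)$. Finally, $|F_k'|\le Ck^{-3/2}\omega_k$ almost everywhere, which bounds $\varphi_1*F_k-F_k$. Therefore

$$
\mathbb E_{p_s}U_k(x+\zeta)=U_{k+1}(x)+O\big(k^{-3/2}(\log k)\,\omega_k\big). \tag{11}
$$

*Step 3: absorbing the error.* Put

$$
W_k=k^{-1/4}\omega_k,\qquad S_k=W_k+K(1-k^{-1/4})\varphi_k,
$$

with a constant $K$ chosen below. Since $\operatorname{sech}''\le\operatorname{sech}$ and $m_1=O(k^{-2/3})$,

$$
\mathbb E_{p_s}W_k(x+\zeta)\le\{1+\tfrac1{2k}+O(k^{-7/6})\}W_k\le(1+\tfrac1k)W_k .
$$

For real $k$, we have $\partial_k\log W_k=k^{-1}(\frac12z\tanh z-\frac34)$. Integrating shows that $W_{k+1}\ge(1-1/k)W_k$ everywhere, and $W_{k+1}\ge(1+4/k)W_k$ when $|z|\ge12$. Thus

$$
W_{k+1}(x)-\mathbb E_{p_s}W_k(x+\zeta)\ge\big(3-5\cdot\mathbf 1\{|z|<12\}\big)k^{-5/4}\omega_k .
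$$

By Step 2, the corresponding difference for the Gaussian part of $S_k$ is at least

$$
\tfrac K4(k+1)^{-5/4}\varphi_{k+1}-CKk^{-3/2}\omega_k .
$$

On $|z|<12$ we have $\varphi_{k+1}\ge c\omega_k$. Choose $K$ so that the first term is at least $5k^{-5/4}\omega_k$ there. For large $k$, we obtain $S_{k+1}(x)-\mathbb E_{p_s}S_k(x+\zeta)\ge2k^{-5/4}\omega_k$. With $\overline V_k=U_k+S_k$ and $V_k=U_k-S_k$, equation (11) yields

$$
\mathbb E_{p_s}\overline V_k(x+\zeta)\le\overline V_{k+1}(x),\qquad \mathbb E_{p_s}V_k(x+\zeta)\ge V_{k+1}(x)+k^{-5/4}\omega_k . \tag{12}
$$

*Step 4: other alternative laws.* Assume (W4). We show that, for every $p'\in\mathcal P$,

$$
\mathbb E_{p'}[V_k(x+\zeta)]_+\ge[V_{k+1}(x)]_+ . \tag{13}
$$

It suffices to consider $V_{k+1}(x)>0$. For a sufficiently large fixed $m$, put

$$
\theta=\frac{W_k(x)}{\sigma\sqrt k},\qquad \Sigma=\varphi_k(x)+\theta,\qquad \varepsilon=\frac{\log k}{k}Z^m\varphi_k(x)+k^{-1/3}\theta .
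$$

Splitting at $|z|=\log k$ and using (8) shows that every term $\widehat O(k^{-1/2}(\log k)\varphi_k)$ is $o(\Sigma)$. In particular, $\varepsilon=o(\Sigma)$. The function $V_k-\Phi_k+W_k$ obeys the derivative bounds in (9). Together with (10), this gives

$$
V_k'=\varphi_k+\theta\tanh z+o(\Sigma),\qquad V_k''-sV_k'=O(\varepsilon).
$$

The third derivative is $O(\varepsilon)$ within a bounded distance of $x$. For $|z|\le\log k$, such a shift changes $\varphi_k$ by a bounded factor; for larger $|z|$, use the last bound in (8). Consequently, uniformly on $\Omega$,

$$
V_k(x+\zeta)=V_k(x)+V_k'(x)\big(\zeta+\tfrac s2\zeta^2\big)+O(\varepsilon). \tag{14}
$$

We next check that $\Sigma/3\le V_k'(x)\le2\Sigma$. Only the lower bound needs an argument. It holds for $z\ge4$ because $\tanh z\ge\frac12$, and for $|z|\le4$ because $\theta=o(\varphi_k)$. Suppose $z\le-4$. Equations (12) and (14) give $0<V_k(x)+C\Sigma$. Dividing by $\sigma\sqrt k$ and using $\Phi(z)\le\Phi'(z)/|z|$ gives $\theta\le\varphi_k/4+o(\Sigma)$. Hence $\theta\le\varphi_k/3$, and $V_k'\ge\Sigma/2-o(\Sigma)$.

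Now write $p'=p(1+f)$ and $t=\|f-f_s\|$. Since $\mathbb E(f-f_s)=0$, equation (14) and (W4) give

$$
\begin{aligned}
(\mathbb E_{p'}-\mathbb E_{p_s})V_k(x+\zeta)&\ge V_k'(x)\big\{B_1^{-1}[t-B_1|s|]_+^2-B_1|s|^3\big\}-Ct\varepsilon\\
&\ge-C\big(|s|^3\Sigma+|s|\varepsilon+\varepsilon^2/\Sigma\big),
\end{aligned}
$$

where the second line minimizes over $t\ge0$. By (10), the last parenthesis is

$$
\widehat O\big(k^{-3/2}(\log k)\varphi_k\big)+O(k^{-2/3}\theta)=O(k^{-17/12}\omega_k).
$$

The margin $k^{-5/4}\omega_k$ in (12) covers this loss, proving (13).

*Step 5: the last records.* For large $k$,

$$
|T_k|\le\min\{\Phi(z),1-\Phi(z)\}+W_k .
$$

For $|z|\le\log k$, this follows from (9) because the minimum is at least $c\Phi'(z)/Z$. For larger $|z|$, it follows from (8) and (9). Hence $V_k\le1$ and $\overline V_k\ge0$.

Fix $k_0$ from which all preceding estimates hold. As $|x|\to\infty$, the function $W_{k_0}$ dominates the Gaussian tails. So there is $C_1$ with $V_{k_0}\le0$ on $(-\infty,-C_1]$ and $\overline V_{k_0}\ge1$ on $[C_1,\infty)$. Each increment has magnitude at most $2B_1$. With $C_0=C_1+2B_1k_0$,

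$$
\mathbf 1\{x_0\ge C_0\}\le\overline V_{k_0}(x_{k_0}),\qquad \mathbf 1\{x_0\ge-C_0\}\ge[V_{k_0}(x_{k_0})]_+ .
$$

Iterating (12) bounds the probability in (i) above by $\overline V_n(x_n)$. Iterating (13) bounds the probability in (ii) below by $V_n(x_n)$. Equation (9) and $S_n=O(n^{-1/2})$ finish the proof for $n\ge k_0$. Enlarging $C$ covers smaller $n$. □

### A.2 Properties of the Quadratic Program

Since $\Psi_s(0,0)=0$, condition (1) gives

$$
0\ge\Psi_s(f_s,h_s)\ge\|f_s\|^2/B+\tfrac12\|f_s-h_s\|^2-C|s|\big(\|f_s\|+\|f_s-h_s\|\big).
$$

Thus $\|f_s\|+\|h_s\|\le C|s|$. By (2), the same bound holds in supremum norm. It follows that $0\le G(s)\le Cs^2$ and

$$
G(s)-G(s')\le\Psi_{s'}(f_s,h_s)-\Psi_s(f_s,h_s)\le C|s|\,|s-s'| .
$$

So $G$ satisfies (W2). A feasible pair minimizes the convex function $\Psi_s$ if and only if

$$
\langle1+u_s,h-h_s\rangle\le0\quad(h\in\mathcal H),\qquad \langle X+\tfrac s2X^2+u_s,f-f_s\rangle\ge0\quad(f\in\mathcal F). \tag{15}
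$$

Fix any $s_0$ small enough that $f_s$, $h_s$, and $u_s$ are bounded by $\frac12$ for $|s|\le s_0$. If $\zeta_s=X+\Delta$ with $\|\Delta\|_\infty=O(|s|)$, expanding the square gives

$$
\mathbb E_{p_s}D_s=\langle f_s,X+\tfrac s2X^2\rangle+\langle1+sX+f_s,\Delta\rangle+O(|s|^3). \tag{16}
$$

### A.3 A Bound for Every Test

Take $\Delta=\log(1+f_s)-\log(1+h_s)$. Then

$$
\langle1+sX+f_s,\Delta\rangle=-\mathbb Eh_s+s\langle X,f_s-h_s\rangle+\tfrac12\|f_s-h_s\|^2+O(|s|^3).
$$

By (16), conditions (W1)–(W3) hold with $\Gamma=-G$, so $a_n=-R_n$.

Let $P$ draw each record from $p_s$ at the current tilt. Let $Q$ draw it from a member of $\mathcal Q$ equal to $q(1+h_s)$ on $\Omega$, switching to $q$ after any record outside $\Omega$. These processes are $\mathcal P$-adaptive and $\mathcal Q$-adaptive, respectively. On $\Omega^n$, their log likelihood ratio is $nJ+x_0-x_n$. Any test with size at most $\alpha$ and the required power therefore satisfies

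$$
1-\beta\le P(x_0\ge C_0)+\alpha\exp(nJ+C_0-x_n).
$$

Choose $x_n=z_\beta\sigma\sqrt n+R_n-C_2$. For a large constant $C_2$ and all large $n$, Lemma A.1(i) gives $P(x_0\ge C_0)\le1-\beta-n^{-1/2}$. Hence

$$
\log(1/\alpha)\le nJ-z_\beta\sigma\sqrt n+\tfrac12\log n-R_n+C_0+C_2 . \tag{17}
$$

### A.4 Validity and Power of Algorithm 1

Because $\mathbb Eu_s=-\mathbb Eh_s$, the denominator in (4) equals $\langle1+h_s,1+u_s\rangle$. For $q'\in\mathcal Q$ with perturbation $h$, (15) gives

$$
\mathbb E_{q'}e_s=\frac{\langle1+h,1+u_s\rangle}{\langle1+h_s,1+u_s\rangle}\le1 .
$$

The tilt depends only on earlier records. The product is therefore a nonnegative supermartingale under every $\mathcal Q$-adaptive process, and the test has size at most $\alpha$.

For power, take $\zeta_s=\log e_s-J$. Here $\Delta=u_s-\frac12u_s^2-\langle h_s,u_s\rangle+O(|s|^3)$, so

$$
\langle1+sX+f_s,\Delta\rangle=-\mathbb Eh_s+\tfrac12\|u_s\|^2+O(|s|^3).
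$$

Expanding $\|u_s\|^2$ in (16) verifies (W1)–(W3) with $\Gamma(s)=\frac12\sigma^2s^2-G(s)$. Thus $a_n=\frac12\log n-R_n+O(1)$.

To verify (W4), put $t=\|f-f_s\|$. Since $D_s=X+u_s+\frac s2(X^2-\sigma^2)+O(s^2)$, (15) gives $\langle f-f_s,D_s\rangle\ge-Cs^2t$. Taking $f=0$ in (15) also gives $\langle f_s,X\rangle\le Cs^2$. By (1),

$$
\langle f-f_s,D_s\rangle\ge\|f\|^2/B-Cs^2-C|s|t .
$$

The right side is at least $t^2/(4B)$ once $t$ exceeds a sufficiently large multiple of $|s|$. These two bounds imply (W4).

Algorithm 1 starts at $x_n=nJ-L-C_0$ and rejects exactly when $x_0\ge-C_0$. By Lemma A.1(ii), for a large constant $C_3$ and all large $n$, it has power at least $1-\beta$ under every $\mathcal P$-adaptive process whenever

$$
L\le nJ-z_\beta\sigma\sqrt n+\tfrac12\log n-R_n-C_3 . \tag{18}
$$

Equations (17) and (18) prove Theorem 4.1. □

## B PROOF OF THEOREM 5.1

### B.1 The Projection Factor

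The projection identities in this subsection are due to Anonymous (2026, Appendices A.3 and E.1). We include short proofs. Let $D_{\rm Ber}$ denote Bernoulli divergence and $J_G=D_{\rm Ber}(\mu_+,\mu_0)$. The chain rule gives

$$
D_{\rm KL}(p\|q_\nu)=\pi J_G+\pi H_1(\nu)+(1-\pi)H_2(\nu), \tag{19}
$$

where

$$
\begin{aligned}
H_1(\nu)&=(1-\mu_+)D_{\rm Ber}(\eta,\nu_0)+\mu_+D_{\rm Ber}(1-\eta,\nu_1),\\
H_2(\nu)&=D_{\rm Ber}\big(\eta+(1-2\eta)\mu_+,\ (1-\mu_0)\nu_0+\mu_0\nu_1\big).
\end{aligned}
$$

Both functions are nonnegative and convex. The first has a positive definite Hessian and diverges at the boundary. Thus $\nu^\star$ is unique and interior, and the implicit function theorem makes it smooth in $\pi\in(0,1]$. Audit probabilities cancel in $e$ and $t_y$, and the two functions $t_y$ are linearly independent on audited records. Also $\sigma>0$, since a constant likelihood ratio would give $J=0$. So $J$, $\sigma$, $v$, and $\kappa$ are smooth up to $\pi=1$.

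The only critical point of $H_1$ is $(\eta,1-\eta)$. There $H_2>0$ and $\nabla H_2\ne0$, because $\eta\ne\frac12$. In particular,

$$
J>\pi J_G\qquad(\pi<1). \tag{20}
$$

Stationarity in $\nu_y$, together with $\mathbb E_qe=1$, shows that for some $\lambda$ and both reports $j$,

$$
(1-\pi)e(j,0,0)+\pi e(j,1,y)=\Lambda_y:=1+\lambda(y-\mu_0). \tag{21}
$$

Both $\Lambda_y$ are positive. Jensen's inequality gives $1+\lambda(\mu_+-\mu_0)=\mathbb Ee>1$, so $\lambda>0$.

Suppose $\pi<1$. Put $t=e(j,0,0)$ and $\gamma=\Pr_p(Y=1\mid S=j)$. Summing the null probabilities over the gold label shows that $t$ is the harmonic mean of $e(j,1,0)$ and $e(j,1,1)$, with weights $1-\gamma$ and $\gamma$. Equivalently,

$$
\frac{(1-\gamma)\pi t}{\Lambda_0-(1-\pi)t}+\frac{\gamma\pi t}{\Lambda_1-(1-\pi)t}=1 .
$$

The left side increases in $t$ and decreases in $\gamma$, and $\gamma$ is larger for $j=1$. Moreover, $t$ lies strictly between the two audited values. With (21), these observations give

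$$
e(0,0,0)<e(1,0,0),\qquad e(j,1,0)<\Lambda_0<1<\Lambda_1<e(j,1,1). \tag{22}
$$

### B.2 Solving the Quadratic Program

Let $\mathcal Q$ contain all one-record null laws. It is the convex hull of finitely many generators, in which $\mu\in\{a,\mu_0\}$ and $S\in\{0,1,\perp\}$ is a function of $Y$. For a generator with perturbation $h$, (21) gives

$$
1+\mathbb Eh=\sum_y\Pr(Y=y,S\ne\perp)\Lambda_y\le1 .
$$

Equality holds exactly when $\mu=\mu_0$ and there are no refusals. In that case $h\in\operatorname{span}(t_0,t_1)$, because $q_\nu$ is affine in $\nu$.

For $\pi<1$, let $\mathcal P$ be the convex hull of the laws $p_{\mu,\eta'}$ with $\mu\in[\mu_+,1-a]$ and $\eta'\in[0,\eta]$. The affine function $\eta'\mapsto\mathbb E_{\mu_+,\eta'}X$ vanishes at $\eta$. At $\eta'=\frac12$, Jensen's inequality and $\mathbb E_{\mu_0,1/2}\,e=1$ give

$$
\mathbb E_{\mu_+,1/2}\log e\le D_{\rm KL}(p_{\mu_+,1/2}\|p_{\mu_0,1/2})=\pi J_G .
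$$

Its slope is therefore at most $-2(J-\pi J_G)$, which is negative by (20). By (22), the slope of $\mathbb E_{\mu,\eta'}X$ in $\mu$ is at least $\pi\log(\Lambda_1/\Lambda_0)$. Also, $\|p_{\mu,\eta'}-p\|_1\le2(\mu-\mu_+)+2(\eta-\eta')$. Convexity of the norm now gives

$$
\mathbb E_{p'}X\ge c\|p'-p\|_1\qquad(p'\in\mathcal P). \tag{23}
$$

Since $\|f\|^2\le\|p'-p\|_1/\min_\Omega p$, condition (1) holds.

We claim that $(f_s,h_s)=(0,sv)$ solves (3) for small $|s|$. It is feasible because $\nu^\star$ is interior, and it has $u_s=s(X-v)$. Stationarity gives $\mathbb Et_y=0$, so

$$
\langle1+u_s,h-sv\rangle=\mathbb Eh+s\langle X-v,h\rangle .
$$

This vanishes for generators with $\mathbb Eh=0$, and is negative for the others when $|s|$ is small. The second condition in (15) follows from (23), because $\|\frac s2X^2+u_s\|_\infty=O(|s|)$. This proves the claim and (7). The same solution applies when the alternative set is $\{p\}$, including at $\pi=1$.

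Thus $G(s)=\frac12\kappa\sigma^2s^2$ near zero. The bound $0\le G(s)\le Cs^2$ and Gaussian tails yield

$$
R_n=\tfrac\kappa2\log n+O(1). \tag{24}
$$

Finally, $\mathbb E_{q_\nu}e_s=1$ for every $\nu$, since $X-v$ is orthogonal to $1$, $t_0$, and $t_1$. Hence $e_s$ satisfies (21) with some $\lambda_s$, which is positive for small $|s|$. Setting $m_j=\mu_0+\{e_s(j,0,0)-1\}/\lambda_s$ gives its prediction-powered form.

### B.3 The Range of $\kappa$

Let $\pi<1$. Every $h\in\operatorname{span}(t_0,t_1)$ satisfies $\sum_jq(j,1,0)h(j,1,0)=0$. By (22), $X$ is negative on both of these records. So $X\ne v$ and $\kappa<1$.

Put $\chi(t)=t\log t$ and $D=(1-\pi)\{e(1,0,0)-e(0,0,0)\}/\pi>0$. Equation (21) gives $e(0,1,y)=e(1,1,y)+D$. Therefore

$$
\frac{\langle X,t_y\rangle}{\Pr_q(Y=y)}=(1-\pi)\{\chi(e(1,0,0))-\chi(e(0,0,0))\}-\pi\{\chi(e(1,1,y)+D)-\chi(e(1,1,y))\}.
$$

Strict convexity of $\chi$ and (22) make this expression different for $y=0$ and $y=1$. At least one inner product is nonzero, so $\kappa>0$.

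At $\pi=1$, the factor $e$ is the likelihood ratio of the gold label. Then $eX$ does not depend on the report, so $\langle X,t_y\rangle=0$ and $\kappa=0$.

### B.4 Sample Size and Uniformity

Take $\eta=\eta(d)$ and write $F(n)=nJ-z_\beta\sigma\sqrt n+\frac{1-\kappa}2\log n$.

For the lower bound, apply Appendix A.3 with alternative set $\{p\}$, choosing $s_0$ so that $h_s=sv$. The null process constructed there uses only laws $q_\nu$, with $\nu$ determined by earlier records. Its win rate is always $\mu_0$, so Section 3.2 requires validity under it. Equations (17) and (24) give $L\le F(n)+C$ for $n\ge n_0$. Smaller samples cannot suffice as $L\to\infty$, since a test of $n_0$ records may ignore some of them.

For the upper bound with $\pi<1$, apply (18) to the sets in Appendix B.2. Algorithm 1 is valid and has the asserted power whenever $n$ is large and $L\le F(n)-C$. At $\pi=1$, apply it to the gold labels alone, with the two intervals of Bernoulli laws as hypotheses. Condition (23) holds for these sets, and the verification of (15) is unchanged with $v=0$.

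Since $\sqrt{N_\alpha}=\sqrt{L/J}+O(1)$, we have $F(N_\alpha)=L+O(1)$. Also $F'\to J>0$. The two bounds therefore prove Theorem 5.1. □

We record two uniformity properties for fixed $\eta$ and $\pi_0>0$.

* **The lower bound is uniform over $\pi\in[\pi_0,1]$.** For $h\in\mathcal H$, each unaudited value is a weighted average of two audited values. Audited records have probability bounded below, so (2) holds with one $B$. By continuity, $\nu^\star$ stays away from the boundary and each negative generator mean $\mathbb Eh$ stays away from zero. One $s_0$ and one remainder in (24) therefore suffice.
* **The upper bound is uniform on compact subsets of $(0,1)$.** There, $\min_\Omega p$ and the constant in (23) are also bounded below.

Both bounds depend on the contract only through $\pi$ and $\eta(d)$.

## C PROOF OF THEOREM 5.2

### C.1 Payments

Assign an admissible contract to class L if some technology chooses low effort, and to class H otherwise. In class L, participation gives $w(d)\ge c_{\rm L}$. Equality is attained at every $\pi$ by a sufficiently small $r$ and $b=c_{\rm L}-\pi r(1-\eta_{\rm L})$.

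For class H we follow Anonymous (2026, Appendix F.1). With $t=\pi r$, high effort and participation throughout $\Theta$ mean that $t>\overline t$ and $b\ge[\overline c_{\rm H}-(1-\overline\eta_{\rm H})t]_+$. At the smallest such $b$, the maximal payment $b+t/\pi$ is continuous and strictly increasing in $t$. The expected payment $b+(1-\underline\eta_{\rm H})t$ is continuous and nondecreasing. Letting $t\downarrow\overline t$ shows that the class is nonempty exactly when $M>b_\star+\overline t$. Its audit probabilities then form $(\rho,1]$, and at each of them the infimum payment is $w_{\rm H}$.

### C.2 The Audit Probability

Fix $j\in\mathcal E$ and abbreviate $J(\pi)=J(\pi,\widehat\eta_j)$. Choosing $\nu_0=\nu_1$ so that $H_2=0$ in (19) gives $J(\pi)\le C\pi$. Since $w_j>0$, the ratio $(g\pi+w_j)/J(\pi)$ diverges at zero. It therefore attains its minimum $\gamma_j>0$ at some $\pi_j\in I_j$.

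Implicit differentiation of (19) gives

$$
J''(\pi)=-(\nabla H_1-\nabla H_2)^{\mathsf T}\{\pi\nabla^2H_1+(1-\pi)\nabla^2H_2\}^{-1}(\nabla H_1-\nabla H_2),
$$

evaluated at $\nu^\star$. If the two gradients were equal, stationarity would make both zero. Appendix B.1 excludes this, so $J''<0$ on $(0,1]$.

The function $g\pi+w_j-\gamma_jJ(\pi)$ is thus strongly convex on compact intervals. It is nonnegative on $I_j$ and vanishes at $\pi_j$. For every $\pi_0\in(0,\pi_j)$, we obtain

$$
\frac{g\pi+w_j}{J(\pi)}\ge\gamma_j+c(\pi-\pi_j)^2,\qquad\pi\in I_j\cap[\pi_0,1]. \tag{25}
$$

This also proves uniqueness.

### C.3 Minimum Cost

Put $C_j(\pi)=(g\pi+w_j)N_\alpha(\pi,\widehat\eta_j)$. Applying data processing to a test between $p^{\otimes n}$ and $q^{\otimes n}$ gives $nJ(\pi)\ge(1-\beta)L-\log2$. A contract in class $j$ therefore costs at least

$$
\frac{w_j\{(1-\beta)L-\log2\}}{C\pi}.
$$

For a sufficiently small fixed $\pi_0$ and all large $L$, this exceeds $C_j(\pi_j)$ whenever $\pi<\pi_0$.

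For $\pi\ge\pi_0$, the uniform lower bound in Appendix B.4 gives cost at least $C_j(\pi)-C$. The coefficients of $\sqrt L$ and $\log L$ in $C_j$ are Lipschitz on $[\pi_0,1]$. By (25),

$$
C_j(\pi)-C_j(\pi_j)\ge cL(\pi-\pi_j)^2-C\sqrt L\,|\pi-\pi_j|\ge-\frac{C^2}{4c}.
$$

This proves the lower bound.

For the upper bound, use audit probability $\pi_j$ and payment at most $w_j+1/L$. If $j={\rm H}$ and $\pi_j=\rho$, use $\rho+1/L$ instead. Since $0<\rho<1$, the uniform upper bound in Appendix B.4 applies. Each change of size $1/L$ alters the cost by $O(1)$, so these contracts cost $C_j(\pi_j)+O(1)$. □

## D PROOFS FOR THE COMPARISONS

### D.1 Proof of Proposition 6.1

Let $\widetilde e$ be the factor, and put $\psi=(\widetilde e/e)^{1/2}$ on $\Omega$. Validity under $q$ gives $\mathbb E\psi^2\le1$. Hence

$$
\varepsilon^2:=1-\mathbb E\psi\ge\tfrac12\|\psi-1\|^2,\qquad \mathbb E\log\widetilde e\le J-2\varepsilon^2,
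$$

where the second bound uses $\log\psi\le\psi-1$. Also $\widetilde e\le1/\min_\Omega q$, so $n\to\infty$ as $L\to\infty$. Fix a small $\varepsilon_0>0$.

If $\varepsilon\le\varepsilon_0$, then $\|\log\widetilde e-\log e\|_\infty\le C\varepsilon$. The Berry–Esseen inequality applies with error $C/\sqrt n$, uniformly over these factors. Power under $p$ requires

$$
L\le n(J-2\varepsilon^2)-z_\beta\sigma\sqrt n+C\varepsilon\sqrt n+C\le nJ-z_\beta\sigma\sqrt n+C'.
$$

If $\varepsilon>\varepsilon_0$, Markov's inequality gives $\prod_i\psi(O_i)\le\exp(-n\varepsilon_0^2/2)$ except with probability $\exp(-n\varepsilon_0^2/2)$. The law of large numbers for $\log e$ then forces $L\le n(J-\varepsilon_0^2/2)$, which is stronger for large $n$.

In both cases $n\ge L/J+z_\beta\sigma J^{-3/2}\sqrt L-O(1)$. Theorem 5.1 completes the proof. □

### D.2 Proof of Proposition 6.2

Choose positive laws $p$ and $q$ on three outcomes so that $e$ takes three distinct values. The plane $\{h:\mathbb E_qh=0\}$ has an orthogonal basis $v_1,v_2$ with $\|v_1\|=1$, $\mathbb Ev_1=0$, and $\mathbb Ev_2=-1$. The orthogonal complement of $v_1$ is spanned by $1$ and $1/e$. By strict convexity, $\log e$ is not an affine function of $1/e$ at three points. So $\gamma=\langle X,v_1\rangle\ne0$.

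Let $\chi(t)=t^2/\{2\log(1/|t|)\}$, with $\chi(0)=0$. This function is convex near zero. For small $\varepsilon_0>0$, take $\mathcal P=\{p\}$ and

$$
\mathcal Q=\{q(1+tv_1+t'v_2):|t|\le\varepsilon_0,\ \chi(t)\le t'\le\varepsilon_0\}.
$$

Condition (1) holds. For small $|s|$, the objective $-\Psi_s$ decreases in $t'$, so its maximum has $t'=\chi(t)$. Appendix A.2 gives $t=O(|s|)$. Thus

$$
G(s)=\max_{|t|\le\varepsilon_0}\{s\gamma t-\tfrac12t^2-\chi(t)\}+O(|s|^3).
$$

Taking $t=\gamma s$ bounds the maximum below by $\frac12\gamma^2s^2-\chi(\gamma s)$. The tangent to $\chi$ at $\gamma s$ shows that the maximum exceeds this value by at most $\frac12\chi'(\gamma s)^2$. Therefore

$$
G(s)=\frac{\gamma^2s^2}2\left\{1-\frac1{\log(1/|s|)}+O\!\left(\frac1{\log^2(1/|s|)}\right)\right\}.
$$

Set $s=\xi/(\sigma\sqrt k)$. On $k^{-1/4}\le|\xi|\le k^{1/4}$, we have

$$
\frac1{\log(1/|s|)}=\frac2{\log k}+O\!\left(\frac{1+|\log|\xi||}{\log^2k}\right).
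$$

The complementary event contributes $O(k^{-7/4})$ to $\mathbb E_\xi G(s)$. With $\kappa_0=\gamma^2/\sigma^2$, the $k$th term of $R_n$ is consequently

$$
\frac{\kappa_0}{2k}\left\{1-\frac2{\log k}+O\!\left(\frac1{\log^2k}\right)\right\}.
$$

Summing over $k$ proves the proposition. □
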